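# Sharp error bounds for one-dimensional nonconvex total variation denoising beyond the convexity limit

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation denoising is often improved by concave penalties. Their nonconvexity is measured by a parameter $\bar\tau$, and the convex–nonconvex models have $\bar\tau\le1$. We determine how much accuracy a given $\bar\tau$ can provide for one-dimensional signals in Gaussian noise whose constant pieces have length at least $\ell$. For $\bar\tau\le\ell$, the best worst-case squared error per jump of a global minimizer is $\log(\ell/\max\{1,\bar\tau\})$ times the noise variance, up to lower-order and bounded terms. The lower bound holds for every normalized concave penalty. It also holds for the accumulation points of majorization–minimization from a constant signal, with any surrogates at least as tight as the reweighted $\ell_1$ ones. The logarithmic penalty, tuned using $\ell$ and the noise level, attains the bound. At $\bar\tau=\ell$ its error is of the same order as if the jump positions were known. Global minimizers for the rational and arctangent penalties lose a factor $\log\log\ell$ even with the best tuning, and those for the $\ell_0$ penalty lose a factor $\log\ell$.

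**Keywords** convex–nonconvex regularization · total variation · majorization–minimization · risk lower bounds

## 1 Introduction

We study the restoration of a piecewise constant signal $\bar x\in\mathbb R^n$ from data $b=\bar x+\xi$ by minimizing

$$\mathcal J(x):=\frac12\|x-b\|^2+\mu\sum_{i=1}^{n-1}\phi\big((Lx)_i;a\big),\qquad (Lx)_i:=x_{i+1}-x_i. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm, and $\phi(\cdot;a)$ is concave on $\mathbb R_+$ with slope $1$ at the origin and least second derivative $-a$. The parameters $\mu>0$ and $a\ge0$ are deterministic. The degree of nonconvexity of (1) is

$$\bar\tau:=4\mu a .$$

For $\bar\tau=0$ we have the Rudin–Osher–Fatemi (ROF) model [12]. For $0<\bar\tau\le1$ the penalty is nonconvex while $\mathcal J$ remains convex, which is the convex–nonconvex (CNC) regime [13]. The noise $\xi$ is standard Gaussian. Other noise levels reduce to this one by a rescaling that preserves $\bar\tau$.

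Lanza, Morigi, Selesnick and Sgallari [9] designed a majorization–minimization algorithm, CNC-MM, for $\bar\tau>1$. Their Example 3 applies it to (1) with a noisy bar code. The reported gain in signal-to-noise ratio is $3.30$ dB at $\bar\tau=0$ and $5.08$ dB at $\bar\tau=0.99$, and it then rises slowly to $7.82$ dB at $\bar\tau=5000$. This raises the question whether so much nonconvexity is necessary, or whether a better penalty or a tighter surrogate could achieve as much near the convexity limit.

We answer this question in the worst case over signals with long bars. Fix integers $\ell\ge3$ and $n\ge3\ell$. Let $\mathcal B$ be the set of signals whose maximal constant pieces, called *bars*, all have length at least $\ell$. The levels are arbitrary. Such a signal has at most $k:=\lfloor n/\ell\rfloor-1$ jumps, and $k\ell\le n\le2k\ell$. For an estimator $x^*$, that is, a measurable function of $b$, we put

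$$R(x^*):=\frac1k\sup_{\bar x\in\mathcal B}\mathbb E\|x^*-\bar x\|^2,\qquad H:=\log\Big(1+\frac{\ell}{\max\{1,\bar\tau\}}\Big). \tag{2}$$

Every estimator has $R\ge1$, because $\mathcal B$ contains a subspace of dimension $k+1$, on which the minimax risk is $k+1$.

Our results are the following.

a) For every penalty and every choice of parameters, $R\ge H-2\log(1+H)-C$. This holds for global minimizers and for accumulation points of CNC-MM started, as in [9], from a constant signal. It remains true for all tighter surrogates.

b) For the logarithmic penalty with $\bar\tau\le\ell$ and a suitable $\mu$ of order $\sqrt\ell$, global and nearly global minimizers satisfy $R\le H+C(1+H)^{3/4}$. We determine their error on each signal in $\mathcal B$ to the same accuracy.

c) Consequently, $\bar\tau$ of order $\ell$ is necessary and sufficient for a global minimizer to have bounded $R$.

d) Of the three penalties used in [9], only the logarithmic one achieves this. For the other two, the best $R$ of a global minimizer is $(1+o(1))\log\log\ell$.

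Section 2 describes the penalties and Section 3 gives two estimates for the noise. The lower bound is proved in Section 4 and the matching error formula in Section 5. Section 6 treats particular models, and Section 7 concludes.

### 1.1 Related work

Without a restriction on bar lengths, the minimax squared error for $k\ge2$ jumps has order $k\log(en/k)$; see [6, Theorem 4.1]. The $\ell_0$, or Potts, penalty is analyzed in [1,5].

The closest work is that of Guntuboyina, Lieu, Chatterjee and Sen [7]; see also [10]. Under a minimum length condition they bound the ROF error by $C(k+1)\log(en/(k+1))$. For the constrained ROF estimator with one jump and vanishing noise, they prove the lower bound $\frac12\log(n/2)$. We extend the logarithmic obstruction to concave penalties, find its leading constant for all $\bar\tau\le\ell$, and show where it disappears. Oracle properties of nonconvex fusion penalties, such as those in [14], assume well separated levels. We make no such assumption, and our worst signals have small jumps.

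Verzelen, Fromont, Lerasle and Reynaud-Bouret [15] obtain optimal detection and localization of jumps with a multiscale penalty on the *lengths* of the pieces, in the spirit of [4]. Lemma 2 below shows that a logarithmic penalty on the *heights* of the jumps has a similar effect. We know of no earlier bound for (1) on $\mathcal B$ that is free of logarithms, and of no lower bound in terms of $\bar\tau$.

Several tools are borrowed. Stationarity is written through cumulative sums, as in [11,13]. Bounding Haar coefficients by variation and counting dyadic subtrees are familiar from [2,3]. Our splitting of a signal into a monotone part and a remainder is related to the lower interpolant of [10].

## 2 Nonconvex penalty functions

We use two assumptions, which restate A1)–A6) of [9].

P1) $\phi(\cdot;a)$ is even and continuous, vanishes at $0$, and is $\mathcal C^2$ on $(0,\infty)$.

P2) On $(0,\infty)$ we have $\phi'>0$, $\phi''\le0$ and $\inf\phi''=-a$. Moreover $\phi'(0^+;a)=1$.

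We write

$$p:=\mu\phi(\cdot;a),\qquad p'(0):=\mu,\qquad \kappa:=\mu a=\bar\tau/4,\qquad P(x):=\sum_ip((Lx)_i).$$

The function $p$ is subadditive and $\mu$-Lipschitz. We denote by $\mathcal J_0\ge\mathcal J$ the ROF functional with the same $\mu$.

The intercept $g(d):=p(d)-|d|\,p'(|d|)$ is nonnegative and satisfies

$$\big(\mu-p'(|d|)\big)^2\le2\kappa\, g(d). \tag{3}$$

Indeed, for $d>0$ we have $g(d)=\int_0^d(p'(s)-p'(d))\,ds$. The integrand is at least $(\mu-p'(d)-\kappa s)_+$, and $\mu-p'(d)\le\kappa d$.

The three penalties of [9] have the form $\phi(t;a)=\psi(a|t|)/a$, with $\psi(0)=0$ and $\psi'$ as in Table 1. For $a=0$ each is understood as $|t|$.

| | $\phi_{\log}$ | $\phi_{\rm rat}$ | $\phi_{\rm atan}$ |
|---|---|---|---|
| $\psi'(s)$ | $(1+s)^{-1}$ | $(1+s/2)^{-2}$ | $(1+s+s^2)^{-1}$ |
| $\sup\psi$ | $\infty$ | $2$ | $2\pi\sqrt3/9$ |

**Table 1** The logarithmic, rational and arctangent penalties.

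In all three cases $\psi(1)>1/2$, and there is $c_0\in(0,1]$ such that

$$\psi'(s)-\psi'(2s)\ge c_0s\quad(0\le s\le1),\qquad \psi(s)-s\psi'(s)\ge c_0\psi(s)\quad(s\ge1). \tag{4}$$

The first inequality holds because $\psi''$ is continuous and negative on $[0,2]$. The second holds because $s\psi'/\psi$ is continuous, is smaller than $1$, and tends to $0$.

## 3 Estimates for the noise

The letters $c,C$ denote positive absolute constants. The letter $Y$ denotes a nonnegative random variable with $\mathbb EY\le C$. It may depend on fixed parameters, but not on the variables over which an inequality is uniform. All three may change from line to line.

Let $m:=\lfloor\ell/2\rfloor\ge\ell/3$. For a standard Gaussian vector $\xi\in\mathbb R^m$ with partial sums $W_0=0,W_1,\dots,W_m$, define

$$N(s):=\max_{0\le r\le m}(W_r-sr),\qquad\Gamma(h):=\int_0^hN(s)\,ds .$$

Let $\mathcal K_h:=\{v:h\ge v_1\ge\dots\ge v_m\ge0\}$. If $v\in\mathcal K_h$ and $r(s):=\#\{i:v_i>s\}$, then

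$$\langle\xi,v\rangle-\frac\lambda2\|v\|^2=\int_0^h\big(W_{r(s)}-\lambda s\,r(s)\big)\,ds. \tag{5}$$

**Lemma 1** *Let $h,s>0$.*

*1) $\Gamma(h)=\max_{v\in\mathcal K_h}\{\langle\xi,v\rangle-\frac12\|v\|^2\}$.*

*2) $\mathbb EN(s)\le1/(2s)$ and $\big|4\,\mathbb E\Gamma(h)-\log(1+m\min\{h,1\}^2)\big|\le C$.*

*3) For an absolute constant $C_0\ge1$, simultaneously for all $V\ge0$,*
$$\Gamma(V)\le\Gamma(h)+C_0\log\big(1+\min\{V,1\}/h\big)+Y.$$

**Lemma 2** *Let $F(s):=\log(1+\sqrt\ell\min\{|s|,1\})$, and let $\xi$ be standard Gaussian in $\mathbb R^\nu$ with $\nu\le\ell$. After enlarging $C_0$ if necessary, simultaneously for all $z\in\mathbb R^\nu$,*

$$\langle\xi,z\rangle\le\frac14\|z\|^2+C_0\sum_iF((Lz)_i)+Y.$$

Both lemmas are proved in the Appendix.

The *window* of a jump of $\bar x\in\mathcal B$ consists of the $m$ samples on each side of it. Different windows are disjoint. Within a window we number the samples $1-m,\dots,m$. After a shift of level and a change of sign, we assume that $\bar x_i=0$ for $i\le0$ and $\bar x_i=t>0$ for $i\ge1$.

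For a vector $y$ on the window, we put $y^-_i:=y_{1-i}$ and $y^+_i:=-y_i$ for $i=1,\dots,m$. The functions $N^\pm$ and $\Gamma^\pm$ are built from $\xi^\pm$. For a signal $x$ we write $e:=x-\bar x$ and $d:=Lx$, and we let $\varepsilon$ be the norm of $e$ on the window.

## 4 A lower bound for all penalties

### 4.1 Stationary points and majorization–minimization

Put $u_i:=\sum_{j\le i}(x_j-b_j)$. The first-order conditions for (1) are

$$u_n=0,\qquad|u_i|\le\mu,\qquad u_i=p'(d_i)\ \text{ whenever }d_i\ne0. \tag{6}$$

**Definition 1** A point $x$ is *qualified* if it satisfies (6) and $\mathcal J(x)\le\min\mathcal J_0$. An estimator is qualified if its value is almost surely qualified.

The reweighted $\ell_1$ surrogate at $v$ is

$$S_l(x,v):=\frac12\|x-b\|^2+P(v)+\sum_ip'(|(Lv)_i|)\big(|(Lx)_i|-|(Lv)_i|\big).$$

**Proposition 1** *Every global minimizer of $\mathcal J$ is qualified. So is every accumulation point of a sequence $x^{(j+1)}\in\arg\min S_j$, provided that $x^{(0)}$ is constant and $\mathcal J\le S_j\le S_l(\cdot,x^{(j)})$ for all $j$.*

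*Proof* For all $y$ we have $\mathcal J(x^{(j+1)})\le S_j(y)\le S_l(y,x^{(j)})$. Taking $y=x^{(j)}$ shows that the values $\mathcal J(x^{(j)})$ do not increase. Taking $j=0$ gives $\mathcal J(x^{(1)})\le\min\mathcal J_0$, since $S_l(\cdot,x^{(0)})=\mathcal J_0$.

By continuity, an accumulation point $x$ satisfies $\mathcal J(x)\le\min\mathcal J_0$ and $S_l(x,x)=\mathcal J(x)\le S_l(y,x)$ for all $y$. A global minimizer has these two properties as well. Finally, (6) is the optimality condition of the convex function $S_l(\cdot,x)$ at $x$. ∎

Proposition 1 covers CNC-MM. Its scalar majorants [9, Proposition 3] are concave on $\mathbb R_+$ and tangent to the penalty, so they lie below the tangent lines used in $S_l$.

If $x$ satisfies (6), summation by parts gives, for every $y$,

$$\mathcal J_0(y)-\mathcal J(x)=\frac12\|x-y\|^2+\sum_i\big(\mu|(Ly)_i|-u_i(Ly)_i\big)-\sum_ig(d_i). \tag{7}$$

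For qualified $x$ this quantity is nonnegative.

### 4.2 The error on two-level bar codes

The *bar code of contrast $t$* alternates between $0$ and $t$, with jumps after the samples $\ell,2\ell,\dots,k\ell$. In each of its windows, for $0\le w\le m$,

$$d_i\le0\ \text{ for all }|i|<w\quad\Longrightarrow\quad\varepsilon^2\ge wt^2/2. \tag{8}$$

Indeed, the hypothesis gives $e_{1-i}-e_i\ge t$ for $i=1,\dots,w$.

We first show that a small error restricts $\mu$.

**Lemma 3** *Every qualified estimator satisfies $\Theta:=\min\{\mu^2/\ell,\ \mu/a\}\le C(1+R)$.*

*Proof* Use the bar code with $\ell t^2=\Theta/96$, and let $x$ be the estimate. Formula (7) with $y=0$ gives

$$\sum_ig(d_i)\le\tfrac12\|x\|^2\le\|e\|^2+nt^2\le\|e\|^2+k\Theta/48 .$$

Group consecutive windows into $\lfloor k/2\rfloor\ge k/3$ pairs. The pairs span disjoint intervals of length at most $2\ell$. On one such interval, let $E$ be the sum of the $e_i^2$ and $G$ the sum of the $g(d_i)$. Let $Z$ be the largest absolute sum of $\xi$ over a subinterval. Doob's inequality gives $\mathbb EZ^2\le C\ell$. One of three cases occurs.

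- In one of the two windows, $x$ has no jump in the direction of the true jump. Then $E\ge mt^2/2\ge\Theta/576$ by (8).
- In one of the windows, $x$ has a jump with $|u_i|\le\mu/2$. Then $G\ge\mu/(8a)\ge\Theta/8$ by (3).
- The sequence $u$ exceeds $\mu/2$ in one window and is below $-\mu/2$ in the other. Its increments are $e_i-\xi_i$, so $\mu\le\sqrt{2\ell E}+Z$.

In every case $\Theta\le576E+8G+2Z^2/\ell$. Summing over the pairs and taking expectations, we obtain $k\Theta/3\le Ck(1+R)+k\Theta/6$. ∎

**Proposition 2** *Let $\phi$ satisfy P1)–P2), and let $\mu>0$ and $a\ge0$. Every qualified estimator satisfies*

$$R+2\log(1+R)\ge H-C,\qquad\text{and hence}\qquad R\ge H-2\log(1+H)-C. \tag{9}$$

*Proof* We may assume that $R<\infty$. We may also assume that $\bar\tau\le\ell$, since otherwise $H\le\log2$. Then $\mu/a\ge\mu^2/\ell$, and Lemma 3 gives $\mu^2/\ell\le C(1+R)$.

Use the bar code of contrast $t:=\max\{1,\bar\tau\}^{-1/2}$, so that $\kappa t^2\le1$. In each window put $\delta:=\mu-u_0\in[0,2\mu]$, and let $G$ be the sum of the $g(d_i)$ inside the window. Formula (7) with $y=\bar x$ gives

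$$\sum G\le\frac12\|e\|^2+t\sum\delta, \tag{10}$$

where the sums run over the windows.

*The slack $\delta$ is small.* Suppose that $x$ has an upward jump in the window, and choose one with $|i|$ minimal. Then $|i|\le2\varepsilon^2/t^2$ by (8), and $\mu-u_i\le\sqrt{2\kappa G}$ by (3).

Apply the bound $\mathbb EN(t)\le1/(2t)$ to the four vectors $\pm\xi^-$, $\pm\xi^+$. It shows that the sum of the noise between positions $0$ and $i$ has modulus at most $t|i|+Y/t$. Therefore

$$t\delta\le t(\mu-u_i)+t|u_i-u_0|\le\sqrt{2G}+t\sqrt{|i|}\,\varepsilon+t^2|i|+Y\le\frac G2+1+4\varepsilon^2+Y.$$

If there is no upward jump, then $t\le\varepsilon\sqrt{2/m}$ by (8), so $t\delta\le2\mu t\le\varepsilon^2+6\mu^2/\ell$. We sum over the windows, insert (10), and absorb the term $\frac t2\sum\delta$. This yields

$$t\,\mathbb E\sum\delta\le Ck(1+R). \tag{11}$$

*A small slack forces $x$ to fit the noise.* For $r\le m$,

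$$\sum_{i\le r}(\xi_i^\pm-e_i^\pm)=u_{\pm r}-u_0\le\delta .$$

Integrating over the level sets of $v\in\mathcal K_h$ gives $\langle\xi^\pm-e^\pm,v\rangle\le h\delta$. Thus

$$\tfrac12\|e^\pm\|^2\ge\langle e^\pm,v\rangle-\tfrac12\|v\|^2\ge\langle\xi^\pm,v\rangle-\tfrac12\|v\|^2-h\delta .$$

Maximizing over $v$ gives $\varepsilon^2\ge2\Gamma^-(h)+2\Gamma^+(h)-4h\delta$. Take $h:=t/(1+R)\le1$. By Lemma 1 and (11),

$$R\ge\log(1+mh^2)-C\ge H-2\log(1+R)-C .$$

The second inequality in (9) follows from this if $R\le H$, and is trivial otherwise. ∎

## 5 A matching error formula

Throughout this section we set

$$M:=96C_0/c_0,\qquad\mu:=M\sqrt\ell,\qquad a:=\bar\tau/(4\mu), \tag{12}$$

and we make one of the following hypotheses.

H1) $\phi=\phi_{\log}$ and $0\le\bar\tau\le\ell$.

H2) $\phi\in\{\phi_{\rm rat},\phi_{\rm atan}\}$ and $0\le\bar\tau\le\ell/\log\ell$.

Either one implies

$$p\ge\tfrac M2F\ge4C_0F. \tag{13}$$

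This is clear for $a=0$. Otherwise let $\Lambda:=\mu/a=4M^2\ell/\bar\tau$ and $s\ge0$. Under H1), $p(s)=\Lambda\log(1+\mu s/\Lambda)$ increases with $\Lambda$, and $\Lambda\ge M$. Under H2), concavity gives $p(s)\ge\frac12\min\{\mu s,\Lambda\}$, and $\Lambda\ge M\log(1+\sqrt\ell)$.

To a jump of height $t$ we attach the level

$$h:=\min\Big\{\frac t2,\ \frac1{\min\{\kappa t,\mu\}}\Big\},\qquad\text{and we put}\qquad\Gamma_t:=\Gamma^-(h)+\Gamma^+(h), \tag{14}$$

with $1/0=\infty$. Up to this level, the noise next to the jump can be fitted at a bounded cost in the penalty. The next two lemmas show that little more can be gained. In both, $\lambda\in[\frac12,\frac32]$ and all quantities refer to one window.

### 5.1 Monotone profiles

**Lemma 4** *Let $y$ be nondecreasing on the window, with values in $[0,t]$. Set $y_{-m}:=0$ and $y_{m+1}:=t$, and put*

$$q_i:=y_{i+1}-y_i,\qquad X_y:=\sum_{i=-m}^mp(q_i)-p(t)\ge0,\qquad f:=y-\bar x .$$

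*Then, simultaneously for all such $y$,*

$$\langle\xi,f\rangle-\frac\lambda2\|f\|^2\le\frac{\Gamma_t}\lambda+\frac{X_y}2+Y.$$

*Proof* Let $V:=t-\max_iq_i$. The vectors $f^\pm$ belong to $\mathcal K_t$ and take no value strictly between $V$ and $t-V$ when $V<t/2$. We apply (5) to each of them.

The levels $s\le V$ contribute at most $\Gamma^\pm(\lambda V)/\lambda\le\Gamma^\pm(2V)/\lambda$. If $V<t/2$, then $r(s)$ is constant on $(V,t-V)$, so there we may replace $s$ by its mean value $t/2$. All remaining levels satisfy $s\ge t/2$. Hence the levels $s>V$ contribute at most $tN^\pm(t/4)$, whose expectation is at most $2$. By part 3) of Lemma 1,

$$\langle\xi,f\rangle-\frac\lambda2\|f\|^2\le\frac{\Gamma_t}\lambda+8C_0Q+Y,\qquad Q:=\log\Big(1+\frac{\min\{V,1\}}h\Big).$$

It remains to prove that $8C_0Q\le X_y/2+C$. If $h=t/2$, then $Q\le\log3$. We may therefore assume that $a>0$ and $1/h=\mu\min\{at,1\}$.

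The $q_i$ can be divided into two groups, each with sum at least $w:=V/3$. If the largest $q_i$ is at least $t/3$, let it form one group. Otherwise add terms to one group until its sum first reaches $t/3$. The function $s\mapsto p(s)+p(t-s)$ is concave on $[0,t]$ and symmetric about $t/2$. Together with subadditivity, this gives

$$X_y\ge p(w)+p(t-w)-p(t)\ge p(w)-w\,p'(2t/3).$$

*Case $aw\le1$.* Put $s:=\min\{at/3,1\}\ge aw$. By (4),

$$X_y\ge\mu w\big(\psi'(s)-\psi'(2s)\big)\ge c_0\mu ws\ge\frac{c_0V}{9h}.$$

Hence $8C_0Q\le8C_0\log(1+9X_y/c_0)\le X_y/2+C$.

*Case $aw>1$.* By (4) and (13),

$$X_y\ge p(w)-wp'(w)\ge c_0p(w)\ge\frac{c_0}3p(V)\ge16C_0F(V).$$

Since $1/h\le M\sqrt\ell$, we also have $Q\le\log M+F(V)$, and the claim follows. ∎

### 5.2 Arbitrary profiles

**Lemma 5** *Simultaneously for all $x$ on the window,*

$$\langle\xi,e\rangle-\frac\lambda2\varepsilon^2-P(x)+p(t)\le\frac{\Gamma_t}\lambda+C\varepsilon+Y,$$

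*where $P$ counts only the jumps inside the window.*

*Proof* Let $\eta:=\varepsilon/\sqrt m$, so that $\mu\eta\le C\varepsilon$. Choose $i_-\le0<i_+$ with $|e_{i_\pm}|\le\eta$, and put $X:=P(x)-p(t)+2\mu\eta$.

*The monotone part.* Let $y_i$ be the projection onto $[0,t]$ of

$$\min_{i\le j\le0}x_j\quad\text{if }i\le0,\qquad\max_{0\le j\le i}x_j\quad\text{if }i\ge0 .$$

Then $y$ is as in Lemma 4. Its inner jumps satisfy $0\le q_i\le(d_i)_+$. Each $f_i=y_i-\bar x_i$ lies between $0$ and $e_i$. Hence the remainder $z:=x-y=e-f$ satisfies

$$|z_i|\le|e_i|,\qquad\|f\|^2+\|z\|^2\le\varepsilon^2,\qquad|(Lz)_i|=|d_i|-q_i .$$

The two outer jumps obey $q_{-m}\le y_{i_-}\le\eta$ and $q_m\le t-y_{i_+}\le\eta$. It follows that $X_y\le X$. It also follows that the sum $T$ of the inner $q_i$ is at least $t-2\eta$, so $P(x)-p(T)\le X$.

*The remainder.* Let $i_*$ maximize $|d_i|$, and put $d_*:=|d_{i_*}|$. The sums below run over inner jumps. By concavity,

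$$p(T)\le p(d_*)+p'(d_*)(T-d_*)\le p(d_*)+\sum_{i\ne i_*}q_i\,p'(|d_i|).$$

Using concavity again,

$$X\ge\sum_{i\ne i_*}\big(p(d_i)-q_i\,p'(|d_i|)\big)\ge\sum_{i\ne i_*}p((Lz)_i).$$

If $i_-\le i_*<i_+$, then $|(Lz)_{i_*}|\le2\eta+\sum_{i\ne i_*}|(Lz)_i|$, so $p((Lz)_{i_*})\le2\mu\eta+X$. Otherwise $t\le2\eta+\sum_{i\ne i_*}|d_i|$, and subadditivity gives $p((Lz)_{i_*})\le p(d_*)\le X$. In both cases $P(z)\le2X+2\mu\eta$. Lemma 2 and (13) now give

$$\langle\xi,z\rangle-\frac\lambda2\|z\|^2\le\frac{P(z)}4+Y\le\frac{X+\mu\eta}2+Y.$$

Adding the inequality of Lemma 4, we obtain $\langle\xi,e\rangle-\frac\lambda2\varepsilon^2\le\Gamma_t/\lambda+X+\mu\eta/2+Y$. The definition of $X$ gives the assertion. ∎

### 5.3 The error of a minimizer

**Proposition 3** *Assume (12) and either H1) or H2). Let $x^*$ be an estimator with $\mathcal J(x^*)\le\min\mathcal J+k$. Then for every $\bar x\in\mathcal B$, with jump heights $t_j>0$,*

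$$\Big|\,\mathbb E\|x^*-\bar x\|^2-\sum_j\log\Big(1+\ell\min\Big\{1,\ t_j^2,\ \frac1{\bar\tau^2t_j^2}\Big\}\Big)\Big|\le Ck(1+H)^{3/4}. \tag{15}$$

*In particular, $R(x^*)\le H+C(1+H)^{3/4}$.*

*Proof* Let $\Sigma$ be the sum in (15). Each of its terms is at most $H$, so $\Sigma\le kH$. Let $\Gamma_{\rm tot}$ be the sum of the variables $\Gamma_t$ over all windows. With $\beta:=\min\{1,t,1/(\bar\tau t)\}$, definition (14) gives $\beta/2\le\min\{h,1\}\le4\beta+1/\mu$. Since $\mu^2\ge\ell$, Lemma 1 yields

$$|2\,\mathbb E\Gamma_{\rm tot}-\Sigma|\le Ck. \tag{16}$$

Cut the parts of the bars outside the windows into at most $4k$ intervals of length at most $\ell$. Apply Lemma 2 and (13) on these intervals, and Lemma 5 on the windows. The signal $\bar x$ has no jump between two pieces of this partition, so the penalty paid there by $x$ may be discarded. For every $x\in\mathbb R^n$ we obtain

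$$\mathcal J(\bar x)-\mathcal J(x)+\frac{1-\lambda}2\|e\|^2\le\frac{\Gamma_{\rm tot}}\lambda+C\sqrt k\,\|e\|+kY. \tag{17}$$

Next we construct a competitor $\bar x+f$. On each window, let $f^\pm\in\mathcal K_h$ attain $\Gamma^\pm(h)$ in Lemma 1, and let $f=0$ elsewhere. This lowers the fidelity term by $\Gamma_{\rm tot}$.

In each window the true jump shrinks by $\alpha:=f_1^-+f_1^+\le2h\le t$. The new jumps, including those at the ends of the window, have total size $\alpha$. By concavity and subadditivity, the penalty grows by at most

$$\alpha\big(\mu-p'(t)\big)\le2h\min\{\kappa t,\mu\}\le2$$

per window. Hence $\mathcal J(\bar x)-\mathcal J(x^*)\ge\Gamma_{\rm tot}-3k$, and (17) at $x=x^*$ becomes

$$(1-\lambda)\Big(\|e\|^2-\frac{2\Gamma_{\rm tot}}\lambda\Big)\le C\sqrt k\,\|e\|+kY. \tag{18}$$

For $\lambda=1/2$ this gives $\mathbb E\|e\|^2\le Ck(1+H)$. The right side of (18) therefore has expectation at most $Ck\sqrt{1+H}$. Using (18) with $\lambda=1-\theta$ and $\lambda=1+\theta$, where $0<\theta\le1/2$, and then (16), we find

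$$\big|\mathbb E\|e\|^2-\Sigma\big|\le Ck\big(\theta(1+H)+\theta^{-1}\sqrt{1+H}\big).$$

The choice $\theta=\frac12(1+H)^{-1/4}$ completes the proof. ∎

Propositions 1–3 combine into the main result.

**Corollary 1** *For $0\le\bar\tau\le\ell$, let $R^*(\bar\tau)$ be the infimum of $R$ over all penalties satisfying P1)–P2), all parameters with $4\mu a\le\bar\tau$, and all qualified estimators. Then*

$$H-2\log(1+H)-C\le R^*(\bar\tau)\le H+C(1+H)^{3/4}.$$

*Global minimizers for $\phi_{\log}$ with the parameters (12) satisfy the upper bound. For $\bar\tau=\ell$ they have $R\le C$.*

The accuracy required in Proposition 3 can be reached in polynomial time. By (6), a global minimizer has $|x_i-b_i|\le2\mu$. Rounding each $x_i$ toward $b_i$ onto the grid $b_i+(4\mu\ell)^{-1}\mathbb Z$ raises $\mathcal J$ by at most $n/(2\ell)\le k$. There are $O(\ell^2)$ grid values per sample, so dynamic programming finds the best grid signal with $O(n\ell^4)$ operations and evaluations of $p$. Any descent method started there, including CNC-MM, retains (15).

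## 6 Examples

Table 2 lists the best $R$ of a global minimizer for several models. The asymptotics are for $\ell\to\infty$, uniformly in $n\ge3\ell$. The second and fifth rows follow from Corollary 1 and the bound $R\ge1$. The others are proved below.

| Model, with the best parameters | Worst-case error per jump |
|---|---|
| ROF, or all convex functionals (1) | $(1+o(1))\log\ell$ |
| All penalties with $\bar\tau\le\ell^\alpha$, $0<\alpha<1$ | $(1-\alpha+o(1))\log\ell$ |
| Potts | $\asymp\log\ell$ |
| $\phi_{\rm rat}$ or $\phi_{\rm atan}$ | $(1+o(1))\log\log\ell$ |
| $\phi_{\log}$ | $\asymp1$ |

**Table 2** Optimal errors of global minimizers on $\mathcal B$.

### 6.1 Example 1: convex functionals

Suppose that $\mathcal J$ is convex. Its restriction to the positive multiples of an interior coordinate vector has second derivative $1+2p''$, so $\bar\tau\le2$. Proposition 2 gives $R\ge(1-o(1))\log\ell$. By Proposition 3, the ROF model already attains this value. Thus no convex functional (1) improves on ROF in the worst case, even in the leading constant.

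Formula (15) also shows where CNC models help. Take the bar code of contrast $\ell^\beta$, with $0<\beta<1/2$, and the parameters (12). The error per jump is asymptotic to $\log\ell$ for $\bar\tau=0$ and to $(1-2\beta)\log\ell$ for $\bar\tau=1$.

### 6.2 Example 2: the rational and arctangent penalties

Let $x$ be a global minimizer for any penalty with $0\le p\le\gamma$. Replacing $x_i$ by $b_i$ shows that $\frac12(x_i-b_i)^2\le2\gamma$. Hence $|e_i|\ge|\xi_i|-2\sqrt\gamma$, and $R\ge\ell\,\mathbb P(|\xi_1|\ge1+2\sqrt\gamma)$. For large $\ell$ it follows that

$$R\le\log\ell\quad\Longrightarrow\quad\gamma\ge c\log\ell. \tag{19}$$

Now let $\phi$ be $\phi_{\rm rat}$ or $\phi_{\rm atan}$, with arbitrary $\mu,a>0$, and suppose that $R\le\log\log\ell$. We may take $\gamma=2\mu/a$, so $\mu/a\ge c\log\ell$. For large $\ell$, Lemma 3 then forces $\mu^2\le C\ell\log\log\ell$. Therefore

$$\bar\tau=\frac{4\mu^2}{\mu/a}\le\frac{C\ell\log\log\ell}{\log\ell}.$$

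Proposition 2 gives $R\ge(1-o(1))\log\log\ell$. Proposition 3 with $\bar\tau=\ell/\log\ell$ gives the matching upper bound.

### 6.3 Example 3: the Potts model

Let $x$ minimize $\frac12\|x-b\|^2+\gamma K$, where $K$ is the number of jumps of $x$. Then $x$ is the orthogonal projection of $b$ onto the signals that are constant on the pieces of $x$. Comparison with the zero signal therefore gives $\gamma K\le\frac12\|x\|^2$.

For the bar code with $\ell t^2=\gamma/4$, this yields $K\le\|e\|^2/\gamma+k/2$. At least $k-K$ windows contain no jump of $x$, so by (8),

$$\|e\|^2\ge\frac{(k-K)\gamma}{24}\ge\frac{k\gamma}{48}-\frac{\|e\|^2}{24}.$$

Thus $R\ge\gamma/50$. Together with (19), this gives $R\ge c\log\ell$ for every $\gamma$ when $\ell$ is large.

The converse bound is of a known type [5] and also follows from Lemma 2. Take $\gamma=C_0\log(1+\sqrt\ell)$, and cut the bars into at most $4k$ intervals of length at most $\ell$. Comparison with $\bar x$ then gives $\frac14\|e\|^2\le\gamma k+kY$.

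## 7 Conclusions

On signals with bars of length at least $\ell$, nonconvexity $\bar\tau\in[1,\ell]$ lowers the best worst-case error per jump of model (1) from $\log\ell$ to $\log(\ell/\bar\tau)$, to leading order. No other concave penalty does better. Neither does a tighter surrogate, when the iteration is run to its limit from a constant signal. For global minimizers, the logarithmic penalty reaches the order of the oracle error, while the $\ell_0$ penalty that it is often used to approximate does not.

The upper bounds use the value of $\ell$ and concern nearly global minimizers. The constants are not optimized, so the results do not predict the numerical values reported in [9]. We have not proved that CNC-MM attains the upper bound from a constant initial guess.

## Appendix

We use one auxiliary lemma, together with the elementary estimate

$$\sum_{j=0}^J\min\{1,2^{j/2}s\}\le C\log\big(1+2^{J/2}\min\{s,1\}\big),\qquad s\ge0. \tag{20}$$

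To see (20), count the terms equal to $1$ and sum the others as a geometric series.

**Lemma 6** *Consider a finite rooted tree in which each node has at most two children. Let the nodes carry independent variables $\zeta_I$ with $\mathbb E\exp(\zeta_I^2/4)\le\sqrt2$. Then, simultaneously for all weights $\omega_I\in[0,1]$ that do not increase from parent to child,*

$$\sum_I(1+\zeta_I^2)\,\omega_I\le11\sum_I\omega_I+Y.$$

*Proof* Let $Y$ be the maximum of $\sum_{I\in\mathcal T}(\zeta_I^2-10)$ over the empty set and all subtrees $\mathcal T$ containing the root. At most $4^j$ of these have $j$ nodes. Hence

$$\mathbb E\exp(Y/4)\le\sum_{j\ge0}\big(4\sqrt2\exp(-5/2)\big)^j\le2 .$$

Each set $\{I:\omega_I>s\}$ is empty or is such a subtree. Integration over $s\in(0,1)$ gives the claim. ∎

**Proof of Lemma 1.**

1) By (5), the maximum is at most $\Gamma(h)$. The smallest maximizer $r(s)$ of $W_r-sr$ is nonincreasing in $s$. It therefore agrees almost everywhere on $(0,h)$ with the level function of some $v\in\mathcal K_h$, and this $v$ gives equality.

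2) The maximal inequality for the martingale $\exp(2sW_r-2s^2r)$ gives $\mathbb P(N(s)>y)\le\exp(-2sy)$. Thus $\mathbb EN(s)\le1/(2s)$.

Kac's identity [8] states that a random walk with $S_0=0$ and independent, identically distributed, integrable steps satisfies

$$\mathbb E\max_{0\le r\le m}S_r=\sum_{r=1}^m\frac{\mathbb E(S_r)_+}r .$$

Apply it to $S_r=W_r-sr$ and integrate over $s\in(0,h)$. The result is

$$4\,\mathbb E\Gamma(h)=\sum_{r=1}^m\frac{\chi(h\sqrt r)}r,\qquad\chi(y):=1-2\,\mathbb E(\xi_1-y)_+^2 .$$

We have $0\le\chi(y)\le Cy$ and $0\le1-\chi(y)\le C/y^2$. Hence the sum differs by at most $C$ from the sum of $1/r$ over $h^{-2}\le r\le m$. That sum differs by at most $C$ from $\log(1+m\min\{h,1\}^2)$.

3) We may assume that $V>h$. Let $2^{j/2}\zeta_j$ be the largest partial sum of $\xi$ along the block $[2^j,2^{j+1})\cap[1,m]$, including the empty sum. The $\zeta_j$ are independent. Each is stochastically dominated by the maximum of Brownian motion on $[0,1]$, which has the law of $|\xi_1|$. So Lemma 6 applies to them.

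For $r\ge1$ we have $W_r\le\sum_{2^j\le r}2^{j/2}\zeta_j$ and $r\ge\sum_{2^j\le r}2^{j-1}$. Therefore $N(s)\le\sum_j(2^{j/2}\zeta_j-2^{j-1}s)_+$. Integration over $(h,V)$ gives

$$\Gamma(V)-\Gamma(h)\le\sum_j\min\Big\{\big(\zeta_j-\tfrac12h2^{j/2}\big)_+^2,\ V2^{j/2}\zeta_j\Big\}.$$

For the indices with $h2^{j/2}\ge1$ we use the first entry of the minimum. Their sum does not depend on $V$ and has bounded expectation.

The other indices, if there are any, are $j=0,\dots,J$ with $2^{J/2}<1/h$. Each of their terms is at most $(1+\zeta_j^2)\min\{1,2^{j/2}V\}$. Apply Lemma 6 to the path rooted at $J$, and then use (20). ∎

**Proof of Lemma 2.** Bisect $\{1,\dots,\nu\}$ recursively, as evenly as possible. For each resulting interval $I$ with $|I|\ge2$, let $v_I$ be a unit vector of mean zero that is supported on $I$ and constant on each of its two parts. These Haar vectors and the normalized constant vector form an orthonormal basis.

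The constant vector contributes at most the square of a standard Gaussian variable to $\langle\xi,z\rangle-\frac14\|z\|^2$. For the other basis vectors, put

$$\zeta_I:=\langle\xi,v_I\rangle,\qquad z_I:=\langle z,v_I\rangle,\qquad\omega_I:=\min\Big\{1,\ \sqrt{|I|}\sum_{i,i+1\in I}|(Lz)_i|\Big\}.$$

Since $v_I$ has mean zero, the Cauchy–Schwarz inequality gives $\min\{1,|z_I|\}\le\omega_I$. Consequently,

$$\zeta_Iz_I-\tfrac14z_I^2\le\min\{\zeta_I^2,|\zeta_Iz_I|\}\le(1+\zeta_I^2)\,\omega_I .$$

The weights do not increase from parent to child. By Lemma 6, the sum over $I$ is at most $11\sum_I\omega_I+Y$.

Let $J:=\lceil\log_2\nu\rceil$, so that $2^J\le2\ell$. A pair $i,i+1$ lies in at most one interval of depth $j$, and that interval has length at most $2^{J-j}$. By (20),

$$\sum_I\omega_I\le\sum_i\sum_{j=0}^J\min\{1,2^{j/2}|(Lz)_i|\}\le C\sum_iF((Lz)_i).\qquad∎$$
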